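\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[skip=8pt,indent=0pt]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dtr}{\mathrm{D}_{\mathrm{tr}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\poly}{\mathrm{poly}}

\title{\large\bf The memory cost of locating unentanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
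\maketitle

\begin{abstract}\noindent
In the hidden cut problem, one receives copies of an $n$-qubit pure state which is a product across an unknown balanced bipartition, and must find that bipartition. Bouland, Giurgic\u{a}-Tiron and Wright solved it with a variant of Simon's algorithm, whose two-copy form stores $n$ qubits and $O(n^2)$ classical bits. We prove lower bounds for both resources, already for Haar-random factor states.

First, an algorithm which keeps $k$ qubits between copies needs $\Omega(2^{(n-k)/9})$ copies, even if these qubits stay coherent throughout and classical memory is unlimited. For a constant entanglement gap, polynomially many copies therefore suffice exactly when $k\ge n-O(\log n)$, although $n/2$ qubits are enough to check a proposed cut. For a hidden partition into equal parts of size $m=\omega(\log n)$, checking takes $m$ qubits, while finding the partition from polynomially many copies takes $(1-o(1))n$.

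Second, an algorithm which adaptively measures $b$ copies at a time, for $2\le b\le cn/\log n$ with $c$ a small constant, and keeps only classical information between measurements, needs $\Omega(n^2/\log b)$ bits of memory or $2^{\Omega(n)}$ copies. Both lower bounds also hold for distinguishing the product state from a Haar-random state.
\end{abstract}

\section{Introduction}

A pure state which is unentangled across some bipartition of its qubits cannot keep that bipartition secret. Bouland, Giurgic\u{a}-Tiron and Wright \cite{BGW24} showed this by giving a polynomial-time algorithm for the following task.

\begin{definition}[Hidden cut problem \cite{BGW24}]
Let $n$ be even. The input consists of copies of $\ket{\psi}=\ket{\phi_1}_C\otimes\ket{\phi_2}_{\Cb}$, for an unknown set $C\subset[n]$ of size $n/2$. Each factor is promised to be $\epsilon$-far in trace distance from every state which is a product across a bipartition of that factor's qubits. The goal is to output $\{C,\Cb\}$.
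\end{definition}

The algorithm is simplest in its two-copy form, which is analyzed in \cite{BGW24} for Haar-random factors and by Hinsche, Eisert and Carrasco \cite{HEC25} for all inputs. One stores a copy, waits for a second one, and runs a SWAP test on each of the $n$ pairs of matching qubits. The outcomes give a linear equation over $\mathbb{Z}_2$ for the indicator vector of $C$. After $O(n/\epsilon^2)$ repetitions, Gaussian elimination returns the cut.

At constant $\epsilon$ there is little room to reduce the number of copies: Jones and Montanaro \cite{JM24} proved that $\Omega(n/\log n)$ copies are needed for the decision version, which was introduced in \cite{HLM17}. There appears to be much more room to reduce the memory. The algorithm stores $n$ qubits and a linear system of $\Theta(n^2)$ bits. In comparison, checking a proposed cut takes $n/2$ qubits and $O(n)$ bits, because only one side of one copy has to be stored. With the same memory one can also find the cut by trying every candidate, at an exponential cost in copies. We ask whether an efficient search can come close to the memory of a check.

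Existing results do not decide this. Beckey, Coffman, Shlosberg, Schatzki and Leditzky \cite{BCS25} proved that $\Omega(2^{n/4})$ copies are needed when there is no quantum memory at all. For testing the purity of $m$ qubits with $k$ qubits of memory, bounds of the form $2^{\Omega(m-k)}$ were proved by Chen, Gong and Ye \cite{CGY24} when the memory is measured every second round, and by Arunachalam and Schatzki \cite{AS26} when it persists. Memory requirements for entanglement properties of known subsystems are also studied in \cite{Hie26}. However, once $k\ge n/2$, the purity of either side of a cut is easy to test. A lower bound in this range has to use the algorithm's ignorance of which qubits to store.

Our first result shows that nearly all of them must be stored. By a \emph{random instance} we mean a uniformly random balanced cut with independent Haar-random factors. Such an instance satisfies the promise with $\epsilon=1/2$, with probability $1-o(1)$.

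\begin{theorem}[Quantum memory]\label{thm:quantum}
Suppose an algorithm receives copies one at a time and keeps at most $k\le n$ qubits, together with any amount of classical information, between copies. If it finds the cut of a random instance with probability at least $2/3$, or distinguishes a random instance from an $n$-qubit Haar-random state with advantage at least $1/3$, then it uses $\Omega(2^{(n-k)/9})$ copies.
\end{theorem}

The bound is optimal up to the constant in the exponent and factors polynomial in $n$. It extends to the many-cut problem of \cite{BGW24}, where the state is a product of several factors, each satisfying the same promise, and the whole partition is sought.

\begin{corollary}[Tradeoff for equal parts]\label{cor:many}
Fix $0<\epsilon\le1/2$, and consider the many-cut problem with $q\ge2$ parts of equal size $m=n/q\ge\log n$. The optimal worst-case number $T$ of copies for success probability $2/3$ with $k\le n$ qubits of memory satisfies
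\[
\Omega\big(q^{-1/3}\,2^{(n-k)/(6q)}\big)\;\le\; T\;\le\; 2^{O((n-k)/q)}\,\poly(n).
\]
In particular, polynomially many copies suffice if and only if $k\ge n-O(q\log n)$.
\end{corollary}

For parts of size $\log^2 n$, a proposed partition can be checked one part at a time with $\log^2n$ qubits. Finding it from polynomially many copies takes $(1-o(1))n$ qubits.

Our second result concerns the linear system. One might hope that a better measurement, perhaps on many copies at once, gives information about the cut which is cheaper to accumulate than parities. We show that this can save at most a logarithmic factor, until the number of copies in a single measurement reaches the order of the Jones--Montanaro bound.

\begin{theorem}[Classical memory]\label{thm:classical}
Let $n$ be sufficiently large, and let $b\ge2$ satisfy $b\log b\le n/300$. Suppose an algorithm runs for at most $2^{n/300}$ rounds, makes an arbitrary adaptive measurement on $b$ fresh copies in each round, and keeps only
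\[
S\le \frac{n^2}{10^5\log b}
\]
classical bits between rounds. Then it finds the cut of a random instance with probability $2^{-\Omega(n)}$. Its advantage in distinguishing a random instance from a Haar-random state is also $2^{-\Omega(n)}$.
\end{theorem}

For constant $b$ this matches the $O(n^2)$ bits of Gaussian elimination. If we also count the $bn$ qubits being measured, then for every $b$ a successful algorithm of this form with at most $2^{n/300}$ rounds has $bn+S=\Omega(n^2/\log n)$. The case of a single round recovers the $\Omega(n/\log n)$ bound of \cite{JM24}.

Theorem~\ref{thm:classical} is modeled on Raz's lower bound for learning parities \cite{Raz16}, which has since been extended to hybrid memory \cite{LRZ23} and to fully quantum memory \cite{Par26}. Those results concern a prescribed stream of independent classical samples. Here the algorithm chooses what to measure, and successive rounds are correlated through the unknown factors. Moreover, for $b\ge3$ the averaged $b$-copy states of different cuts need not commute, so we cannot treat them as classical samples.

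\subsection{Storing a copy before the cut is known}

To prove Theorem~\ref{thm:quantum}, we replace the copies by maximally mixed states, starting with the first. Peeling off the first copy is also the strategy of \cite{AS26}. For us the order has a specific benefit. When a copy is replaced, everything before it is already noise, so the channel which stores this copy is independent of the cut.

We then allow the rest of the algorithm to know the cut and to use unlimited memory. It can notice the replacement only if the channel has preserved a whole side of the cut. This leads to a question of the kind studied for fully quantum random access codes \cite{DFW13}: how well can $k$ qubits and a classical record preserve a random half of $n$ qubits? The Kraus operators of such a channel have rank at most $2^k$, and quantum hypercontractivity bounds the relevant quantity by $2^{-(n-k)/3}$. Hypercontractivity has been used before for random access to classical data \cite{BRW08} and for Pauli estimation with bounded memory \cite{TS26}.

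\subsection{High moments of a batch of copies}

For Theorem~\ref{thm:classical} we use the method of Raz \cite{Raz17} and of Garg, Raz and Tal \cite{GRT18}. One stops the computation when the memory favors the true secret too strongly, and tracks a high moment of the correlation between the memory and a fixed set of secrets. Control of the $\ell$-th moment gives a memory bound of order $n\ell$.

The main new step is a moment bound for $b$ copies. Their likelihood ratio is a sum over the symmetric group and can be as large as $b!$. Used directly, this bound controls moments only up to order $n/(b\log b)$. We factor the sum into terms of norm at most $b$, one for each added copy, and use the Lieb--Thirring inequality to handle one copy at a time. This reaches order $n/\log b$.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} defines the two memory models and states the known results we use. Section~\ref{sec:quantum} proves Theorem~\ref{thm:quantum}, in a form which allows any number of equal parts. Section~\ref{sec:classical} proves Theorem~\ref{thm:classical}. Section~\ref{sec:many} gives the algorithms which complete Corollary~\ref{cor:many}. Section~\ref{sec:discussion} discusses pseudorandomness and open questions.

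\section{Preliminaries}\label{sec:prelim}

Logarithms are to base two. We write $\psi$ for the density matrix of $\ket\psi$, and $\psi_A$ for its marginal on $A\subseteq[n]$. The operator norm is $\|\cdot\|$, the Schatten norms are $\|\cdot\|_p$, and $\dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The symbol $\tau$ denotes the trace divided by the dimension, so that $\tau(I)=1$.

\subsection{Memory models}

In both models the operations may depend on the round number and need not be efficient. The output is obtained from the final memory by an arbitrary measurement or randomized map.

\begin{definition}[$k$ qubits of memory]
The memory consists of $k$ qubits and a classical register of any finite size. In round $t$, the algorithm applies a channel $\Phi_t$ which takes the memory and one fresh copy to the new memory.
\end{definition}

\begin{definition}[$(b,S)$-algorithm]
The memory is a string $v\in\{0,1\}^S$. In round $t$, the algorithm measures $b$ fresh copies with a POVM $\{E^t_{v,w}\}_{w\in\{0,1\}^S}$ and replaces $v$ by the outcome $w$.
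\end{definition}

\subsection{Permutations and Haar-random states}

For $A\subseteq[n]$ and $\pi\in\mathbb{S}_j$, let $R_A(\pi)$ permute the $A$-registers of $j$ copies. Let $F_A^{s,s'}$ exchange the $A$-registers of copies $s$ and $s'$. If $P_s$ denotes a Pauli string $P$ acting on copy $s$, then
\begin{equation}\label{eq:swap}
F_A^{s,s'}=2^{-|A|}\sum_{P\text{ on }A}P_sP_{s'},
\end{equation}
where the sum is over the $4^{|A|}$ Pauli strings with support contained in $A$. Define
\[
W_A^{(j)}=\sum_{\pi\in\mathbb{S}_j}R_A(\pi),\qquad J_A^{(j)}=\sum_{s=1}^jF_A^{s,j+1}.
\]
The operator $W_A^{(j)}$ is $j!$ times the projector onto the symmetric subspace. It commutes with the Jucys--Murphy element $J_A^{(j)}$, and splitting $\mathbb{S}_{j+1}$ into cosets gives
\begin{equation}\label{eq:jm}
W_A^{(j+1)}=W_A^{(j)}\big(I+J_A^{(j)}\big).
\end{equation}
For a Haar-random state $\phi$ on $A$, with $D=2^{|A|}$, we have (see \cite{Har13})
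\begin{equation}\label{eq:haar}
\E\phi^{\otimes j}=W_A^{(j)}/D^{(j)},\qquad D^{(j)}=D(D+1)\cdots(D+j-1).
\end{equation}

\begin{fact}[{\cite[Lemma 5]{JM24}}]\label{fact:promise}
Except with probability $O(2^m)\,e^{-\Omega(2^m)}$, a Haar-random $m$-qubit state is $1/2$-far from every state which is a product across a nontrivial bipartition.
\end{fact}

\subsection{Three inequalities}

Expand a Hermitian operator on $n$ qubits in Pauli strings as $f=\sum_Q\hat f(Q)Q$, and let $|Q|$ be the size of the support of $Q$.

\begin{fact}[Quantum hypercontractivity \cite{MO10}]\label{fact:hyper}
For $1\le s\le2$,
\[
\sum_Q(s-1)^{|Q|}\hat f(Q)^2\le\tau(|f|^s)^{2/s}.
\]
\end{fact}

\begin{fact}[Lieb--Thirring inequality \cite{LT76}]\label{fact:lt}
For positive semidefinite $X,Y$ and an integer $\ell\ge1$, we have $\Tr[(X^{1/2}YX^{1/2})^\ell]\le\Tr[X^\ell Y^\ell]$.
\end{fact}

\begin{fact}[Bombieri's inequality \cite{BBEM90}]\label{fact:bombieri}
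Let $z$ be a vector of independent standard complex Gaussians. For homogeneous polynomials $h,h'$ in the entries of $z$,
\[
\E|h(z)h'(z)|^2\ge\E|h(z)|^2\;\E|h'(z)|^2.
\]
\end{fact}

The last inequality is usually stated for the Bombieri norm $[h]$. The two forms agree because $\E|h(z)|^2=(\deg h)!\,[h]^2$.

\section{A lower bound on quantum memory: proof of Theorem~\ref{thm:quantum}}\label{sec:quantum}

Let $q\ge1$ divide $n$, and put $m=n/q$. Let $\cP=(C_1,\dots,C_q)$ be a uniformly random partition of $[n]$ into parts of size $m$. Let $\psi$ be a product of independent Haar-random states on these parts. The case $q=2$ is a random instance, and the case $q=1$ is a Haar-random state.

\begin{proposition}\label{prop:quantum}
Fix an algorithm with $k\le n$ qubits of memory which uses $T$ copies. Let $\omega_\cP$ be its final memory state, averaged over the factors with $\cP$ fixed. Let $\omega_{\mathrm{mix}}$ be its final memory state when every input is maximally mixed. Then
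\[
\E_\cP\dtr(\omega_\cP,\omega_{\mathrm{mix}})\le\sqrt{qT^3\gamma},\qquad\text{where }\gamma=2^{-(n-k)/(2q-1)}.
\]
\end{proposition}

The average over $\cP$ is outside the trace distance. Thus the bound holds even if the partition is announced after the last copy has been processed.

\subsection{How much of a random subset survives storage}

Let $\Lambda$ be a channel on $n$ input qubits whose Kraus operators $K_a$ have rank at most $2^k$. Put $f_a=(K_a^\dagger K_a)^{1/2}$, so that $\sum_a\tau(f_a^2)=1$. For a Pauli string $P$ and a set $A\subseteq[n]$, define
\[
w_P=\sum_a\tau(f_aPf_aP)\ge0,\qquad \Gamma(A)=4^{-|A|}\sum_{P\text{ on }A}w_P.
\]
For example, if $\Lambda$ measures a set $R$ of qubits in the standard basis and keeps the others, then $\Gamma(A)=2^{-|A\cap R|}$.

\begin{lemma}[Random subsets]\label{lem:subset}
If $A$ is a uniformly random subset of size $pn$, then $\E_A\Gamma(A)\le2^{-(n-k)p/(2-p)}$.
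\end{lemma}

\begin{proof}
Fix $f=f_a$. Averaging $PQP$ over the Pauli strings $P$ on $A$ gives $Q$ if the support of $Q$ avoids $A$, and gives zero otherwise. A set of size $|Q|$ avoids $A$ with probability at most $(1-p)^{|Q|}$. With $s=2-p$, Fact~\ref{fact:hyper} therefore gives
\[
\E_A\,4^{-|A|}\sum_{P\text{ on }A}\tau(fPfP)\le\sum_Q(1-p)^{|Q|}\hat f(Q)^2\le\tau(f^s)^{2/s}.
\]
At most a $2^{k-n}$ fraction of the eigenvalues of $f$ are nonzero. By H\"older's inequality,
\[
\tau(f^s)^{2/s}\le(2^{k-n})^{2/s-1}\,\tau(f^2).
\]
Since $2/s-1=p/(2-p)$, summing over $a$ proves the lemma.
\end{proof}

\subsection{Comparing a stored copy with later copies}

We first compute how one copy of a Haar-random state is correlated with $N$ others.

\begin{fact}\label{fact:corr}
Let $\phi$ be Haar-random on $m$ qubits, let $D=2^m$, and let $\rho_N=\E\phi^{\otimes N}$. Put $B_I=I$, and put $B_P=(D+N)^{-1}\sum_{s=1}^NP_s$ for each Pauli string $P\ne I$. Then $B_P$ commutes with $\rho_N$, and
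\[
\E\big[\Tr(P\phi)\,\phi^{\otimes N}\big]=\rho_NB_P.
\]
Moreover, $\Tr(\rho_NB_PB_Q)=0$ for $P\ne Q$, and $\Tr(\rho_NB_P^2)\le N/D^2$ for $P\ne I$.
\end{fact}

\begin{proof}
The operator $B_P$ commutes with all permutations of the copies, and hence with $\rho_N$. By \eqref{eq:jm} and \eqref{eq:haar},
\[
\rho_{N+1}=\frac{1}{D+N}(\rho_N\otimes I)\Big(I+\sum_{s=1}^NF^{s,N+1}\Big).
\]
Multiplying by $P$ on the last copy and tracing out that copy gives the first identity.

For $P,Q\ne I$ and $s\ne s'$, the first two Haar moments give
\[
\Tr(\rho_NP_s)=0,\qquad\Tr(\rho_NP_sQ_s)=\delta_{PQ},\qquad\Tr(\rho_NP_sQ_{s'})=\frac{\delta_{PQ}}{D+1}.
\]
This proves orthogonality. It also gives
\[
\Tr(\rho_NB_P^2)=\frac{N+N(N-1)/(D+1)}{(D+N)^2}=\frac{N}{(D+1)(D+N)}\le\frac N{D^2}.\qedhere
\]
\end{proof}

For $U\subseteq[q]$, write $C_U=\bigcup_{i\in U}C_i$.

\begin{lemma}[Replacing one copy]\label{lem:replace}
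For every fixed partition $\cP$ and every $N\ge0$,
\[
\Big\|\E_\psi\big[\Lambda(\psi-I/2^n)\otimes\psi^{\otimes N}\big]\Big\|_1^2\le\sum_{\varnothing\ne U\subseteq[q]}N^{|U|}\,\Gamma(C_U).
\]
\end{lemma}

\begin{proof}
Let $\rho=\E\psi^{\otimes N}$, which is a tensor product over the parts. For an $n$-qubit Pauli string $P$, let $B_P$ be the tensor product of the operators which Fact~\ref{fact:corr} assigns to the restrictions of $P$ to the parts. Expanding the first copy in Pauli strings gives
\[
\Delta:=\E\big[(\psi-I/2^n)\otimes\psi^{\otimes N}\big]=2^{-n}\sum_{P\ne I}P\otimes\rho B_P.
\]
By Fact~\ref{fact:corr}, $\Tr(\rho B_PB_Q)=\delta_{PQ}\,\beta_P$ for numbers $\beta_P\ge0$. If $U$ indexes the parts on which $P$ is nontrivial, then
\begin{equation}\label{eq:beta}
\beta_P\le N^{|U|}4^{-|C_U|}.
\end{equation}
The triangle inequality and the polar decomposition of $K_a$ give $\|(\Lambda\otimes\mathrm{id})(\Delta)\|_1\le\sum_a\|f_a\Delta f_a\|_1$. Since $\rho$ commutes with every $B_P$, we can write $f_a\Delta f_a=2^{-n}L_aG_aL_a$, where
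\[
L_a=f_a^{1/2}\otimes\rho^{1/4},\qquad G_a=\sum_{P\ne I}f_a^{1/2}Pf_a^{1/2}\otimes\rho^{1/2}B_P.
\]
Here $\|L_a\|_4^4=\Tr f_a^2$, and orthogonality gives $\|G_a\|_2^2=\sum_{P\ne I}\beta_P\Tr(f_aPf_aP)$. H\"older's inequality with exponents $4,2,4$ yields
\[
\|f_a\Delta f_a\|_1\le\tau(f_a^2)^{1/2}\Big(\sum_{P\ne I}\beta_P\,\tau(f_aPf_aP)\Big)^{1/2}.
\]
Summing over $a$ and applying Cauchy--Schwarz, we obtain $\|(\Lambda\otimes\mathrm{id})(\Delta)\|_1^2\le\sum_{P\ne I}\beta_Pw_P$. Finally, group the strings $P$ according to $U$, and use \eqref{eq:beta} and $w_P\ge0$.
\end{proof}

\subsection{The hybrid argument}

\begin{proof}[Proof of Proposition~\ref{prop:quantum}]
We may assume $qT\gamma\le1$, since otherwise the bound exceeds one. In hybrid $t$, the first $t$ inputs are maximally mixed and the other $T-t$ are copies of $\psi$. Hybrid $0$ produces $\omega_\cP$, and hybrid $T$ produces $\omega_{\mathrm{mix}}$.

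Let $\xi$ be the memory state after $t-1$ maximally mixed inputs, and put $\Lambda(X)=\Phi_t(\xi\otimes X)$. This channel depends on neither $\cP$ nor $\psi$. Its output is a classical value together with $k$ qubits, so it has Kraus operators of rank at most $2^k$.

The difference between the final states of hybrids $t-1$ and $t$ is the image, under the remaining rounds, of
\[
\Delta_t=\E_\psi\big[\Lambda(\psi-I/2^n)\otimes\psi^{\otimes(T-t)}\big].
\]
For a fixed $U$ of size $j\ge1$, the set $C_U$ is a uniformly random subset of size $jn/q$. Lemma~\ref{lem:subset} gives $\E_\cP\Gamma(C_U)\le2^{-(n-k)j/(2q-j)}\le\gamma^j$. By Lemma~\ref{lem:replace},
\[
\E_\cP\|\Delta_t\|_1^2\le\sum_{j=1}^q\binom qj(T\gamma)^j\le e^{qT\gamma}-1\le2qT\gamma.
\]
Channels do not increase the trace norm of a Hermitian operator. Summing over $t$ therefore bounds the expected trace distance by $\frac T2\sqrt{2qT\gamma}\le\sqrt{qT^3\gamma}$.
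\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Put $\delta=(2T^3\,2^{-(n-k)/3})^{1/2}$. An output computed from $\omega_{\mathrm{mix}}$ is independent of the cut. By Proposition~\ref{prop:quantum} with $q=2$, the probability of finding the cut is thus at most $2/\binom n{n/2}+\delta$. Applying the proposition also with $q=1$ shows that the distinguishing advantage is at most $2\delta$. Either task forces $\delta=\Omega(1)$, and hence $T=\Omega(2^{(n-k)/9})$.
\end{proof}

\begin{remark}
The proof used the memory bound only through the ranks of the Kraus operators of $\Lambda$. It therefore also applies if each copy is separately compressed to $k$ qubits and a classical record, after which all the compressed copies are stored and measured jointly.
\end{remark}

\section{A lower bound on classical memory: proof of Theorem~\ref{thm:classical}}\label{sec:classical}

Throughout this section, $n$ is sufficiently large and $b,S$ satisfy the hypotheses of Theorem~\ref{thm:classical}. Let $\cC$ be the family of subsets of $[n]$ of size $n/2$. Expectations over $C$ are uniform on $\cC$. We abbreviate $W_C=W_C^{(b)}$ and set
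\[
\lambda=2^{n/100},\qquad \ell=\Big\lfloor\frac n{100\log b}\Big\rfloor.
\]
The hypotheses give
\begin{equation}\label{eq:params}
b!\le\lambda^{1/3},\qquad b^\ell\le\lambda,\qquad\ell\ge b,\qquad 2\cdot2^{(S+1+n)/\ell}\le\lambda.
\end{equation}
For the last inequality, note that $\ell\ge n/(200\log b)$, so that $(S+1+n)/\ell\le n/500+O(\log n)$.

\subsection{Reducing to independent batches}

We first show that an algorithm with classical memory does not notice whether the factor states stay the same from round to round.

\begin{lemma}[Redrawing the factors]\label{lem:redraw}
Let $\psi$ be a product of $q$ independent Haar-random states of dimension $D$ across a fixed partition. Consider a $(b,S)$-algorithm with $T$ rounds. Drawing new factors before each round changes the distribution of its final memory by at most $q(bT)^2/D$ in total variation distance.
\end{lemma}

\begin{proof}
Fix a sequence of memory values, and let $E_1,\dots,E_T$ be the POVM elements along it. Its probability is $\E\prod_t\Tr(E_t\psi^{\otimes b})$ with fixed factors, and $\prod_t\E\Tr(E_t\psi^{\otimes b})$ with redrawn factors.

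By diagonalizing $E_t$, write $\Tr(E_t\psi^{\otimes b})$ as a sum of terms $|h_t|^2$, where $h_t$ is a polynomial which is homogeneous of degree $b$ in the amplitudes of each factor. A standard complex Gaussian vector $z\in\mathbb{C}^D$ has a Haar-random direction independent of its length, and $\E\|z\|^{2j}=D^{(j)}$. Replace each factor by such a vector, and apply Fact~\ref{fact:bombieri} repeatedly. In terms of Haar averages, the result reads
\[
\big(D^{(bT)}\big)^q\;\E\prod_t|h_t|^2\ge\big(D^{(b)}\big)^{qT}\prod_t\E|h_t|^2.
\]
Now sum over the choices of $h_1,\dots,h_T$. The probability of the sequence with fixed factors is at least its probability with redrawn factors, multiplied by
\[
\Big(\frac{D^{bT}}{D^{(bT)}}\Big)^q=\prod_{i<bT}(1+i/D)^{-q}\ge1-\frac{q(bT)^2}D.
\]
This holds for every sequence, which proves the lemma.
\end{proof}

It will be convenient to work with batches in which only one side is pure. With $D=2^{n/2}$ and $\phi$ Haar-random on $C$, define
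\[
\sigma_C=\E_\phi\big(\phi_C\otimes I_{\Cb}/D\big)^{\otimes b},\qquad\sigma_0=I/2^{nb}.
\]
By \eqref{eq:haar},
\begin{equation}\label{eq:dominate}
\sigma_C\le2^{-nb}W_C\le b!\,\sigma_0.
\end{equation}

\begin{fact}\label{fact:project}
Let $\Pi$ project onto the symmetric subspace of $b$ whole copies. On either $\sigma_C$ or $\sigma_0$, the measurement $\{\Pi,I-\Pi\}$ returns $\Pi$ with probability at least $1/b!$. The resulting state is $\E\psi^{\otimes b}$, where $\psi$ is a product of independent Haar-random states across $C$ in the first case, and is Haar-random in the second.
\end{fact}

\begin{proof}
Put $\Pi_A=W_A^{(b)}/b!$. Since $\Pi_C$ absorbs every $R_C(\pi)$, we have $\Pi\,\Pi_C=\Pi_C\,\Pi=\Pi_C\Pi_{\Cb}$. Thus $\Pi\sigma_C\Pi$ is proportional to $\Pi_C\Pi_{\Cb}$, and its trace is $D^{(b)}/(b!\,D^b)\ge1/b!$. Likewise, $\Pi\sigma_0\Pi$ is proportional to $\Pi$ and has trace at least $1/b!$. Equation~\eqref{eq:haar} identifies the two states.
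\end{proof}

\subsection{The moment bound}

The next lemma says that a mixture of batches over many cuts behaves almost like a multiple of the identity, even in its $\ell$-th moment.

\begin{lemma}[Moments of a batch]\label{lem:moment}
Let $u:\cC\to[0,\lambda^7]$, and put $X=\E_C[u(C)W_C]$. Then
\[
\tau(X^\ell)^{1/\ell}\le(1+\lambda^{-9})\Big(\E_Cu(C)+\lambda^{-2}\Big).
\]
\end{lemma}

\begin{proof}
For $1\le j\le b$, define a positive definite operator on the first $j$ copies by
\[
g_j=\lambda^{-2}I+\E_C\big[u(C)W_C^{(j)}\big].
\]
Then $g_1=(\E u+\lambda^{-2})I$ and $g_b=X+\lambda^{-2}I$. Since $X\ge0$ and $b\le\ell$, it suffices to show that
\begin{equation}\label{eq:onecopy}
\tau(g_{j+1}^\ell)\le(1+\lambda^{-9})\,\tau(g_j^\ell)\qquad\text{for }1\le j<b.
\end{equation}
Fix $j$. Write $g=g_j\otimes I$ and $J_C=J_C^{(j)}$. By \eqref{eq:jm}, $g_{j+1}=g+Y=g^{1/2}(I+H)g^{1/2}$, where
\[
Y=\E_C\big[u(C)W_C^{(j)}J_C\big],\qquad H=g^{-1/2}Yg^{-1/2}.
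\]

\emph{The spectrum of $H$.} The Hermitian operator $J_C$ has norm at most $j$ and commutes with $W_C^{(j)}\ge0$. Hence $Y\le jg$, and so $H\le jI$. Also $I+H\ge0$, because $g_{j+1}\ge0$. The spectrum of $H$ therefore lies in $[-1,b-1]$.

\emph{The second moment of $H$.} Let $\tau'$ be the normalized partial trace over copy $j+1$. For an operator $G$ on the first $j$ copies and $s,s'\le j$, equation~\eqref{eq:swap} and the orthogonality of Pauli strings give
\[
\tau'\big(F_C^{s,j+1}\,G\,F_{C'}^{s',j+1}\big)=2^{-|C|-|C'|}\sum_{P\text{ on }C\cap C'}P_s\,G\,P_{s'}.
\]
The sum has $4^{|C\cap C'|}$ terms, so this operator has norm at most $2^{-|C\triangle C'|}\|G\|$. With $C,C'$ independent, we have
\[
H^2=g^{-1/2}\,\E_{C,C'}\Big[u(C)u(C')\,W_C^{(j)}\,J_C\,g^{-1}J_{C'}\,W_{C'}^{(j)}\Big]\,g^{-1/2}.
\]
Only $J_C$ and $J_{C'}$ act on copy $j+1$. Using $\|g^{-1}\|\le\lambda^2$ and $\|W_C^{(j)}\|=j!$, we obtain
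\[
\|\tau'(H^2)\|\le\lambda^4\cdot\lambda^{14}\cdot(j\cdot j!)^2\;\E_{C,C'}2^{-|C\triangle C'|}.
\]
Here $j\cdot j!\le b!\le\lambda^{1/3}$. Moreover, for large $n$,
\[
\E_{C,C'}2^{-|C\triangle C'|}\le\binom n{n/2}^{-1}\sum_{A\subseteq[n]}2^{-|A|}\le(n+1)(3/4)^n\le\lambda^{-40}.
\]
It follows that $\|\tau'(H^2)\|\le\lambda^{-20}$.

\emph{Combining the two estimates.} For $x\in[-1,b-1]$ we have $(1+x)^\ell\le1+b^\ell|x|$. This is clear for $x\le0$, and follows from convexity for $x\ge0$. By Fact~\ref{fact:lt} and then Cauchy--Schwarz,
\begin{align*}
\tau(g_{j+1}^\ell)\le\tau\big(g^\ell(I+H)^\ell\big)&\le\tau(g^\ell)+b^\ell\,\tau(g^\ell|H|)\\
&\le\tau(g^\ell)+b^\ell\,\tau(g^\ell)^{1/2}\,\tau(g^\ell H^2)^{1/2}.
\end{align*}
Since $g$ acts trivially on the last copy, $\tau(g^\ell H^2)=\tau\big(g_j^\ell\,\tau'(H^2)\big)\le\lambda^{-20}\tau(g_j^\ell)$. Together with $b^\ell\le\lambda$, this proves \eqref{eq:onecopy}.
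\end{proof}

\subsection{From moments to memory}

\begin{proposition}\label{prop:classical}
Consider a $(b,S+1)$-algorithm with at most $\lambda$ rounds. Let $p_C$ be the distribution of its final memory when the batches are independent copies of $\sigma_C$, and let $p$ be the distribution when they are independent copies of $\sigma_0$. Then
\[
\Big\|\E_Cp_C-p\Big\|_1\le2\lambda^{-1}+3\lambda^{-1/2}.
\]
On batches $\sigma_C$ with $C$ uniform, the algorithm outputs $\{C,\Cb\}$ with probability at most $2\lambda^{-1}+2\lambda^4/|\cC|$.
\end{proposition}

\begin{proof}
Let $p_t$ be the distribution of the memory after $t$ rounds on $\sigma_0$.

\emph{Step 1: truncation.} On input $\sigma_C$, we discard a run when its likelihood ratio exceeds $\lambda^4$. Formally, put $\mu_0(C,v)=\tilde\mu_0(C,v)=p_0(v)$, and define
\[
\tilde\mu_t(C,w)=\sum_v\mu_{t-1}(C,v)\Tr(E^t_{v,w}\sigma_C),\qquad
\mu_t(C,w)=\begin{cases}\tilde\mu_t(C,w)&\text{if }\tilde\mu_t(C,w)\le\lambda^4p_t(w),\\0&\text{otherwise.}\end{cases}
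\]
Both are pointwise at most the true distribution of the memory given $C$. By \eqref{eq:dominate},
\begin{equation}\label{eq:crude}
\tilde\mu_t(C,w)\le b!\,\lambda^4p_t(w)\le\lambda^5p_t(w).
\end{equation}
In particular, we may ignore memory values with $p_t(w)=0$.

\emph{Step 2: the potential.} Call a function $\nu:\cC\to[0,\lambda^3]$ a \emph{weight} if $\E\nu\le1$. For a weight $\nu$, define
\[
r_t^\nu(v)=\frac{\E_C[\nu(C)\tilde\mu_t(C,v)]}{p_t(v)},\qquad M_t^\nu=\Big(\sum_vp_t(v)\,r_t^\nu(v)^\ell\Big)^{1/\ell}.
\]
We claim that in every round, and for every weight,
\begin{equation}\label{eq:potential}
M_t^\nu\le1+2/\lambda.
\end{equation}
To see this, put $u_v(C)=\nu(C)\mu_{t-1}(C,v)/p_{t-1}(v)$ and $X_v=\E_C[u_v(C)W_C]$. The truncation ensures that $u_v\le\lambda^7$ and $\E u_v\le r_{t-1}^\nu(v)$. By the definitions and \eqref{eq:dominate},
\[
p_t(w)=\sum_vp_{t-1}(v)\,\tau(E^t_{v,w}),\qquad p_t(w)\,r_t^\nu(w)\le\sum_vp_{t-1}(v)\,\tau(E^t_{v,w}X_v).
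\]
Thus $r_t^\nu(w)$ is at most a weighted average of eigenvalues of the operators $X_v$. Jensen's inequality gives
\[
p_t(w)\,r_t^\nu(w)^\ell\le\sum_vp_{t-1}(v)\,\tau(E^t_{v,w}X_v^\ell).
\]
Summing over $w$ yields $(M_t^\nu)^\ell\le\sum_vp_{t-1}(v)\tau(X_v^\ell)$. By Lemma~\ref{lem:moment} and Minkowski's inequality,
\[
M_t^\nu\le(1+\lambda^{-9})(M_{t-1}^\nu+\lambda^{-2}).
\]
Since $M_0^\nu\le1$ and $t\le\lambda$, we get $M_t^\nu\le(1+\lambda^{-9})^\lambda(1+\lambda^{-1})$, which proves \eqref{eq:potential}.

\emph{Step 3: few runs are discarded.} Fix a round $t$. Call $v$ \emph{light} if $p_t(v)<2^{-(S+1+n)}$. The light values have total $p_t$-probability at most $2^{-n}$. By \eqref{eq:crude}, the mass discarded at these values is at most $\lambda^52^{-n}\le\lambda^{-2}$.

If $v$ is not light, then \eqref{eq:potential} and \eqref{eq:params} give
\begin{equation}\label{eq:heavy}
r_t^\nu(v)\le2\cdot2^{(S+1+n)/\ell}\le\lambda\qquad\text{for every weight }\nu.
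\end{equation}
The truncation does not depend on $\nu$, so we may choose $\nu$ after fixing $t$ and $v$. Let $\mathcal{B}$ be the set of $C$ with $\tilde\mu_t(C,v)>\lambda^4p_t(v)$. Taking $\nu=1$ in \eqref{eq:heavy} and applying Markov's inequality shows that $|\mathcal{B}|/|\cC|\le\lambda^{-3}$. Hence $\nu=\lambda^3\mathbf{1}_{\mathcal{B}}$ is itself a weight, and a second use of \eqref{eq:heavy} gives
\[
\E_C\big[\mathbf{1}_{\mathcal{B}}(C)\,\tilde\mu_t(C,v)\big]\le\lambda^{-2}p_t(v).
\]
Summing over $v$, each round discards mass at most $2\lambda^{-2}$ on average over $C$. The total over all rounds is at most $2/\lambda$.

\emph{Step 4: conclusion.} The surviving runs have final distribution at most $\lambda^4p$, and an output computed from $p$ is independent of $C$. This gives the bound on the probability of finding the cut.

For the other claim, let $r=r_t^\nu$, with $t$ the last round and $\nu=1$. The function $pr$ is pointwise at most $\E_Cp_C$, and its total mass is at least $1-2/\lambda$. Since $\ell\ge2$, equation~\eqref{eq:potential} gives
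\[
\sum_vp(v)(r(v)-1)^2\le(1+2/\lambda)^2-2(1-2/\lambda)+1\le9/\lambda.
\]
Therefore $\|pr-p\|_1\le3\lambda^{-1/2}$, while $\|\E_Cp_C-pr\|_1\le2/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Let the algorithm have $T\le2^{n/300}$ rounds. By Lemma~\ref{lem:redraw}, with $q=2$ for a random instance and $q=1$ for a Haar-random state, we may redraw the factors before each round. This costs $2^{-\Omega(n)}$ in total variation distance.

We simulate the resulting process using batches $\sigma_C$ or $\sigma_0$, respectively. Replace each round by a phase of $n\cdot b!$ rounds. Within a phase, measure $\{\Pi,I-\Pi\}$ on successive batches until the outcome $\Pi$ occurs. Apply the original POVM to that batch, and ignore the rest of the phase. One extra bit of memory records whether this has happened.

By Fact~\ref{fact:project}, all phases succeed except with probability at most $Te^{-n}$, and in that case the simulation is exact. It is a $(b,S+1)$-algorithm with $Tn\,b!\le n\lambda^{2/3}\le\lambda$ rounds. Proposition~\ref{prop:classical} now gives both conclusions.
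\end{proof}

\section{Upper bounds and the many-cut case}\label{sec:many}

The upper bound in Corollary~\ref{cor:many} comes from a simple strategy: discard the qubits which do not fit, and run the two-copy algorithm of \cite{BGW24,HEC25} on the others. Any part which is left intact will be found.

\begin{proposition}\label{prop:upper}
Consider the many-cut problem with $q\ge2$ parts of size $m=n/q\ge2$, and let $0\le k\le n$. It can be solved with probability at least $2/3$ using $k$ qubits of memory and the following resources.
\begin{enumerate}
\item[(a)] If $k\ge3n/4$, it takes $O\big(2^{4(n-k)/q}\,n\log q/\epsilon^2\big)$ copies and $\poly(n)$ time per copy.
\item[(b)] If $k<3n/4$, it takes $2^{O((n-k)/q)}\log n/\epsilon^4$ copies, with no claim about time.
\end{enumerate}
\end{proposition}

\begin{proof}
If $A$ is a union of parts, then $\Tr\psi_A^2=1$. Otherwise $A$ splits some factor. That factor's marginal has largest eigenvalue at most $1-\epsilon^2$, so $\Tr\psi_A^2\le1-\epsilon^2$.

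(a) In one trial, choose a uniformly random set $R$ of $n-k$ qubits. Take $\lceil6n/\epsilon^2\rceil$ pairs of copies. For each pair, store the qubits of the first copy outside $R$, and run SWAP tests against the matching qubits of the second. This gives a string $y\in\mathbb{Z}_2^{[n]\setminus R}$. For $A\subseteq[n]\setminus R$, the parity $y\cdot\mathbf{1}_A$ is odd with probability $(1-\Tr\psi_A^2)/2$.

By a union bound, except with probability $2^ne^{-3n}$, the vectors orthogonal to all the samples are exactly the indicators of unions of parts which avoid $R$. These parts can be read from a basis of the nullspace, by grouping the coordinates whose entries across the basis are equal and not all zero.

Put $x=2(n-k)/n\le1/2$. A given part avoids $R$ with probability
\[
\prod_{i<m}\Big(1-\frac{n-k}{n-i}\Big)\ge(1-x)^m\ge4^{-xm}=2^{-4(n-k)/q}.
\]
After $\lceil2^{4(n-k)/q}\ln(10q)\rceil$ trials, every part has avoided $R$ at least once, except with probability $1/10$. There are at most $\lceil2^{n/2}\ln(10n)\rceil$ trials, so the probability that any of them gives a wrong nullspace is below $1/10$.

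(b) Measure each qubit of each copy in a random Pauli basis, which needs no quantum memory. For every Pauli string $P$ of weight at most $m$, this gives an unbiased estimator of $\Tr(P\psi)$ bounded by $3^m$. There are at most $(4n)^m$ such strings. By Hoeffding's inequality, $2^{O(m)}\log n/\epsilon^4$ copies suffice to estimate all of them within $\epsilon^22^{-m}/10$, with probability at least $2/3$.

For every $A$ of size $m$, these estimates determine $\Tr\psi_A^2=2^{-m}\sum_{P\text{ on }A}\Tr(P\psi)^2$ within $\epsilon^2/3$. This identifies the parts. Finally, $m<4(n-k)/q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, take a uniformly random partition with Haar-random factors. Since $q\le n\le2^m$, Fact~\ref{fact:promise} shows that all factors satisfy the promise with probability $1-o(1)$. A correct algorithm therefore succeeds with probability at least $2/3-o(1)$, whereas an output independent of the partition succeeds with probability $o(1)$. Proposition~\ref{prop:quantum} forces $qT^3\,2^{-(n-k)/(2q-1)}=\Omega(1)$.
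\end{proof}

\section{Discussion, applications, and open questions}\label{sec:discussion}

\subsection{Pseudorandomness against bounded memory}

One motivation in \cite{BGW24} is a question credited there to Henry Yuen: is a product of two pseudorandom states across a secret random cut again pseudorandom? The hidden cut algorithm shows that it is not.

Our results identify two kinds of adversary against which the construction does work. With Haar-random factors, polynomially many copies give negligible advantage to any adversary with $n-\omega(\log n)$ qubits of memory, by Proposition~\ref{prop:quantum}. The same holds for the adversaries of Theorem~\ref{thm:classical}. Neither statement needs a computational assumption. With independently keyed pseudorandom factors, both statements hold for adversaries which are also efficient, since the factors can be replaced by Haar-random states one at a time.

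By Fact~\ref{fact:promise}, both lower bounds also apply to the testing problem of \cite{HLM17,JM24}, for every $\epsilon\le1/2$. There one must decide whether a state is a product across some cut or is $\epsilon$-far from all such states.

\subsection{The exponent}

We have not determined the best constant in the exponent of Theorem~\ref{thm:quantum}. At $k=0$, the bound $\Omega(2^{n/4})$ of \cite{BCS25} is stronger than ours. Our hybrid argument charges for comparing every copy with all later copies, although a small memory should not be able to make all these comparisons. Accounting for this might improve the constant $1/9$.

\subsection{Total quantum space}

Theorem~\ref{thm:classical} requires the memory between rounds to be classical. It leaves open whether an algorithm with $n^{2-\Omega(1)}$ qubits, kept coherent throughout, can find the cut from polynomially many copies. For parity learning the corresponding question has a negative answer \cite{Par26}. The additional difficulty here is that the algorithm can keep an early copy and compare it with later ones, so the factors can no longer be redrawn as in Lemma~\ref{lem:redraw}. We also do not know whether the factor $\log b$ in Theorem~\ref{thm:classical} can be removed.

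\end{document}
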